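# Variable Branching for Exactly Fair Classification: A Stretched-Exponential Lower Bound and a Limit Law

Claude

*Autonomous unpublished manuscript*

## Abstract

A group fairness measure can be modeled without a convex surrogate by attaching a binary variable to each of the $N$ data points. Ye and Xie (2020) used this idea to formulate fair classification as a mixed-integer program. This paper shows how far better branching rules and tighter formulations of the loss can improve that approach. We study branch-and-bound trees that branch on single binary variables and prove exact optimality under the overall misclassification rate penalty.

We first consider the fair support vector machine with positive regularization, on i.i.d. data with positive feature densities. The loss threshold is at most 2 and is smaller than the fairness penalty. Outside a set of thresholds of small measure, if the optimum beats the majority rule by a fixed margin, then every tree has $2^{\Omega(N^{1/3})}$ leaves with high probability. This holds even if each node uses the exact convex hull of the model without fairness.

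We then fix the classifier, draw uniform losses, and assign each point to the first group with probability $p$. For almost every $p$, the logarithm of the tree size divided by $N^{1/3}$ has an explicit limit law, given by a random affine lattice. For rational $p$, the logarithm has order $N^{1/2}$. In both cases, the worst branching rule with linear programming bounds and best-bound search has the same leading exponent as the best tree with Lasserre bounds of level $o(N^{1/3}/\log N)$.

## 1. Introduction

Fair classification seeks accurate classifiers that treat protected groups alike. Most statistical fairness measures compare counts, so integer programming is a natural way to express them. Ye and Xie (2020) developed a general framework of this kind. For two groups $\mathcal D_+,\mathcal D_-$ of sizes $D_+,D_-$ and the overall misclassification rate (OMR) measure, it reads

$$
v(t)=\min_{\omega\in\Omega,\ z\in\{0,1\}^N}\ \{R(\omega)+H(u(\omega),t,z)\},\tag{1}
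$$

where

$$
H(u,t,z)=\frac1N\sum_{i\in[N]}z_i(u_i-t)+\rho|\phi(z)|,\qquad
\phi(z)=\sum_{i\in\mathcal D_+}\frac{z_i}{D_+}-\sum_{i\in\mathcal D_-}\frac{z_i}{D_-}.
$$

Here $\omega$ is a classifier with losses $u_i(\omega)\ge0$ and regularizer $R(\omega)$, $t>0$ is a threshold, and $\rho>0$ is the fairness penalty. We assume that the minimum over $\omega$ is attained for each $z$. Their generalized support vector machine with fairness (GSVMF) has

$$\omega=(w,b),\qquad u_i(\omega)=(1-y_i(x_i^\top w+b))_+,\qquad R(\omega)=\lambda\|w\|_2^2 .$$

Minimizing $H$ over $z$ for a fixed $u$ is called *unbiased subdata selection*.

Ye and Xie give a big-M formulation of GSVMF for moderate sample sizes. They also show that sorting solves subdata selection in $O(N\log N)$ time. Yet in their Experiment 1, Gurobi slows down sharply on that easy problem, with uniform random losses, from about $N=1500$. The problem has no big-M constant and only one coupling term. This suggests an obstacle in the fairness term itself, which no reformulation of the loss would remove. We prove that variable branching faces such an obstacle, and we determine its size.

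### 1.1 Relevant Literature

**Integer Programming for Fairness:** Mixed-integer models have also been proposed for fair decision trees (Aghaei et al., 2019) and intersectional fairness (Němeček et al., 2026). We know of no earlier bound on the tree size that a fairness term causes.

**Upper Bounds on Random Instances:** Dey et al. (2021) proved that best-bound branch-and-bound has polynomial trees, with good probability, on random packing programs with a fixed number of rows. Borst et al. (2023a, 2023b) extended this to Gaussian, logconcave and discrete entries. These works bound the tree by the number of binary points whose reduced cost is within the integrality gap. Our Proposition 4 is their argument. Borst et al. (2023b) also note that a fractional right-hand side can leave a large gap when the entries are small integers.

**Lower Bounds:** Jeroslow (1974) gave a parity instance that is exponentially hard for variable branching. Chvátal (1980) proved an exponential bound for random knapsack problems with exponentially large coefficients. Frieze (2020) proved a stretched-exponential bound for the random asymmetric traveling salesman problem. Counting points whose midpoints cannot be pruned is a standard technique (see Dey et al., 2023). We combine it with the knapsack theorem of Grigoriev (2001).

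**Random Lattices:** Limit laws for arithmetic problems have been derived from random affine lattices by Elkies and McMullen (2004), and from horocycles by Marklof and Strömbergsson (2003). We use this method in Section 4.

### 1.2 Summary of Contributions

All results concern the OMR penalty, exact optimality, and branching on single variables $z_i$.

(i) We prove a deterministic lower bound for (1) with any class of classifiers. It holds for most thresholds, provided that the losses of the optimal classifiers have no large gaps and $\gcd(D_+,D_-)$ is not too large (Theorem 1).

(ii) For GSVMF on i.i.d. data with positive feature densities, $\lambda>0$, $t\le2$ and $t<\rho$, we deduce a $2^{\Omega(N^{1/3})}$ lower bound. It holds outside a small set of thresholds whenever the optimum beats the majority rule by a margin (Theorem 2). No convexification of the loss avoids it, and neither does a Lasserre relaxation in $z$ of level a small multiple of $N^{1/3}$.

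(iii) For subdata selection with uniform losses and i.i.d. group labels, we prove lower and upper bounds that agree in the leading constant of the exponent (Theorem 3). The tree size is $\exp(\Theta_P(N^{1/3}))$ for almost every group probability and $\exp(\Theta_P(N^{1/2}))$ for rational ones. In the first case we find the limit law.

The exponent $1/3$ has a simple explanation. Changing the number of selected points by $j$ costs about $j^2/N^2$ in loss. Among $j$ consecutive sizes, the best one typically permits $|\phi|\approx1/(Nj)$. The two costs balance at $j\approx N^{1/3}$. Then about $N^{1/3}$ points near the selection boundary can be exchanged without exceeding the integrality gap, and the tree must separate these selections.

Section 2 relates the tree size to the integrality gap. Section 3 treats the full model. Section 4 gives the sharp results, and Section 5 concludes.

*Notation:* We write $g_i\in\{+,-\}$ for the group of point $i$, and set

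$$\alpha_\pm=D_\pm/N,\qquad \kappa=\max\{D_+/D_-,\,D_-/D_+\},\qquad d=\gcd(D_+,D_-).$$

For $z\in[0,1]^N$, let $k_g=\sum_{i\in\mathcal D_g}z_i$ and $k=k_++k_-$. Then

$$\phi(z)=\frac{Nk_+-D_+k}{D_+D_-}.\tag{2}$$

The distance from $a$ to the nearest integer is $\|a\|_{\mathbb Z}$. The symbol $\tilde O$ hides powers of $\log N$. We write $X_N=\Theta_P(a_N)$ if $X_N/a_N$ and $a_N/X_N$ are both bounded in probability.

## 2. A Motivating Special Case: Subdata Selection for a Fixed Classifier

In this section, we fix $u$ and $t$ and bound the tree size in both directions using reduced costs.

### 2.1 Trees and Relaxations

A *face* $F\subseteq\{0,1\}^N$ is obtained by fixing some coordinates. The leaves of a variable-branching tree are faces that cover the cube. The tree proves optimality if the bound at every leaf is at least the optimal value.

**Definition 1.** For an integer $\ell\ge0$, the level-$\ell$ Lasserre bound $\beta_\ell(F)$ is the infimum of

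$$\tilde{\mathbb E}\Big[\frac1N\sum_i z_i(u_i-t)+\rho\eta\Big]$$

over linear functionals $\tilde{\mathbb E}$ on polynomials in $(z,\eta)$ of degree at most $2\ell+1$ such that:

- $\tilde{\mathbb E}[1]=1$;
- $\tilde{\mathbb E}$ vanishes on multiples of $z_i^2-z_i$ and of the equations defining $F$;
- $\tilde{\mathbb E}[fP^2]\ge0$ whenever $\deg P\le\ell$ and $f\in\{z_i,\ 1-z_i,\ \eta\pm\phi(z)\}$.

Let $T_\ell(u,t)$ be the least number of faces that cover $\{0,1\}^N$ and each satisfy $\beta_\ell(F)\ge\min_{z\in\{0,1\}^N}H(u,t,z)$.

Level zero is the linear programming (LP) bound, and $T_\ell$ is nonincreasing in $\ell$. For the full model we allow the following relaxations.

**Definition 2.** A *loss relaxation* of (1) at a face $F$ minimizes $\sigma+\rho|\phi(z)|$ over a convex set of pairs $(z,\sigma)$. This set must contain

$$\Big(z,\ R(\omega)+\frac1N\sum_i z_i(u_i(\omega)-t)\Big)$$

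for every $z\in F$ and every optimal classifier $\omega$ of (1).

This covers the formulation of Ye and Xie with any big-M constant that bounds the losses of the optimal classifiers. It also covers the exact convex hull of the model without fairness, recomputed at every node.

**Proposition 1.** *Let $\omega$ be an optimal classifier of (1). A variable-branching tree that proves optimality with loss relaxations has at least $T_0(u(\omega),t)$ leaves.*

*Proof.* The pair in Definition 2 is affine in $z$, so the convex set contains it for every $z\in\operatorname{conv}(F)$. The bound at $F$ is therefore at most $R(\omega)+\beta_0(F)$. At a leaf, it is at least $v(t)=R(\omega)+\min_zH(u(\omega),t,z)$. ∎

Likewise, $T_\ell(u(\omega),t)$ is a lower bound for trees whose nodes minimize $R+\beta_\ell(F)$ exactly over all classifiers.

### 2.2 Reduced Costs

Define

$$\bar v=\min\{H(u,t,z):z\in[0,1]^N,\ \phi(z)=0\},\qquad
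\Gamma=N^2\Big(\min_{z\in\{0,1\}^N}H(u,t,z)-\bar v\Big).$$

For the rest of this section, assume that each group has a loss below $t$ and a loss above $t$.

**Proposition 2.** *There are $q\in(0,1)$ and $\theta_+,\theta_-\ge0$ such that $\bar v$ is attained with $k=qN$, and*

$$\alpha_+\theta_++\alpha_-\theta_-=t,\qquad
\#\{i\in\mathcal D_g:u_i<\theta_g\}\le qD_g\le\#\{i\in\mathcal D_g:u_i\le\theta_g\}.\tag{3}$$

*Let $z^\circ$ select the $\lfloor qD_g\rfloor$ smallest losses of each group, and put*

$$r_i=N|u_i-\theta_{g_i}|,\qquad c(z)=\sum_i r_i|z_i-z_i^\circ|,\qquad \mu=\alpha_+(t-\theta_+).$$

*Then $|\mu|\le t$, and for all $z\in[0,1]^N$,*

$$H(u,t,z)=\bar v+\frac{c(z)}{N^2}+\rho|\phi(z)|-\mu\phi(z).\tag{4}$$

*Proof.* Let $D_gS_g(q)$ be the sum of the $qD_g$ smallest losses of group $g$, interpolated linearly. Each $S_g$ is convex, and

$$\bar v=\min_{0\le q\le1}\{\alpha_+S_+(q)+\alpha_-S_-(q)-tq\}.\tag{5}$$

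The slope is negative at 0 and positive at 1, so a minimizer $q$ is interior. Choose subgradients $\theta_g\in\partial S_g(q)$ with $\sum_g\alpha_g\theta_g=t$. The subgradient conditions are the inequalities in (3), and they imply $\theta_g\ge0$. Since $\mu=\alpha_+(t-\theta_+)=-\alpha_-(t-\theta_-)$, we have $|\mu|\le t$ and

$$\frac1N\sum_i z_i(u_i-t)=\frac1N\sum_i z_i(u_i-\theta_{g_i})-\mu\phi(z).$$

By (3), $z_i^\circ=1$ if $u_i<\theta_{g_i}$, and $z_i^\circ=0$ if $u_i>\theta_{g_i}$. This proves (4) up to an additive constant. The fractional selection of the $qD_g$ smallest losses has $c=0$, $\phi=0$ and value $\bar v$, which identifies the constant. ∎

The function $c$ is affine on $[0,1]^N$. If $\rho\ge|\mu|$, then $\bar v$ is the LP value, and $\Gamma\ge0$ is the integrality gap multiplied by $N^2$.

### 2.3 From the Gap to the Tree Size

We use the following theorem of Grigoriev (2001). See Lee et al. (2016) for another proof.

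**Fact 1.** *Let $l,s$ be positive integers and let $a$ be real, with $l\le a\le s-l$. On polynomials in $z_1,\dots,z_s$ modulo $z_i^2-z_i$, define a linear functional by*

$$\prod_{i\in S}z_i\longmapsto\binom a{|S|}\Big/\binom s{|S|}.$$

*It is nonnegative on $P^2$ when $\deg P\le l$, and it vanishes on $(\sum_iz_i-a)P$ when $\deg P<s$.*

**Proposition 3.** *Let $\mathcal Z$ be a family of binary vectors that have the same group counts as $z^\circ$ and agree with $z^\circ$ outside a set $B$. Suppose that $c(z)+\kappa\max_{i\in B}r_i<\Gamma$ for every $z\in\mathcal Z$. Then*

$$T_\ell(u,t)\ge|\mathcal Z|\Big/\sum_{j\le4(\ell+1+\kappa)}\binom{|B|}{j}.$$

*Proof.* Suppose that a face $F$ contains $z,z'\in\mathcal Z$ at Hamming distance at least $4(\ell+1+\kappa)$. We show that $\beta_\ell(F)$ is below the optimal value. It follows that each face in Definition 1 meets $\mathcal Z$ within a Hamming ball of that radius, which gives the bound.

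**Step 1.** Choose a group $g$ that contains at least half of the differing coordinates. Let $I$ be the differing coordinates in that group, and let $s=|I|\ge2(\ell+1+\kappa)$. These coordinates are free in $F$. Because the group counts agree, both vectors have $s/2$ ones on $I$. We may assume that the coordinates outside $I$ contribute no more to $c(z)$ than to $c(z')$.

We have $|\phi(z)|=|\phi(z^\circ)|\le1/\min\{D_+,D_-\}$. Hence $a=s/2-D_g\phi(z)$ satisfies $|a-s/2|\le\kappa$, and so $\ell+1\le a\le s-\ell-1$.

**Step 2.** Define $\tilde{\mathbb E}$ by setting $\eta=0$, fixing the coordinates outside $I$ as in $z$, and applying Fact 1 on $I$ with $l=\ell+1$. After this substitution, $\phi$ becomes $(\sum_{i\in I}z_i-a)/D_g$. Thus $\tilde{\mathbb E}[(\eta\pm\phi)P^2]=0$ when $\deg P\le\ell$. For $f=z_i$ or $f=1-z_i$, we have $\tilde{\mathbb E}[fP^2]=\tilde{\mathbb E}[(fP)^2]\ge0$. So $\tilde{\mathbb E}$ is feasible for $F$.

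**Step 3.** The vector $\hat z$ of first moments equals $a/s$ on $I$ and satisfies $\phi(\hat z)=0$. Moreover,

$$c(\hat z)\le\frac{c(z)+c(z')}2+\Big|\frac as-\frac12\Big|\sum_{i\in I}r_i<\Gamma.$$

By (4), $\beta_\ell(F)\le\bar v+c(\hat z)/N^2<\bar v+\Gamma/N^2$, which is the optimal value. ∎

Let $T^{\max}$ be the largest number of leaves produced by LP-based best-bound branch-and-bound, over all rules for choosing a fractional variable. Clearly $T_\ell\le T_0\le T^{\max}$.

**Proposition 4** (Dey et al., 2021; Borst et al., 2023a). *If $\rho\ge|\mu|$, then*

$$T^{\max}\le1+N\cdot\#\{z\in\{0,1\}^N:c(z)\le\Gamma\}.$$

*Proof.* Best-bound search branches only on faces whose LP value is at most the optimal value. By (4), the LP solution at such a face has $c\le\Gamma$. Since $c$ is affine, some vertex of the face also has $c\le\Gamma$. Each binary vector lies in at most $N$ internal nodes. ∎

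## 3. A Lower Bound for the Unified Framework

In this section, the classifier is optimized too. It could adapt to the group sizes so that its own selection problem has a small gap. We show that this can happen only for a small set of thresholds.

### 3.1 Arbitrary Classifiers

Fix $0<t_0<t_1<\rho$.

**Definition 3.** A loss vector is *$(m,h)$-dense* if every open subinterval of $(0,(\kappa+2)t_1)$ of length $h$ contains at least $m$ losses from each group.

**Theorem 1.** *Let $0<h\le t_0$, and let $m\ge40(\ell+1+\kappa)$ be an integer. There is a set $E\subseteq[t_0,t_1]$ of Lebesgue measure at most*

$$\frac{9mh^2N}{\rho-t_1}+6h(d+1)\tag{6}$$

*with the following property. If $t\in[t_0,t_1]\setminus E$ and all optimal classifiers of (1) have $(m,h)$-dense losses, then some optimal classifier $\omega$ has $T_\ell(u(\omega),t)\ge2^m$.*

*Proof.* Put $G=3mNh$. Proposition 2 applies to every dense $u$ and every $t\in[t_0,t_1]$. It gives $|\mu|\le t_1<\rho$ and $0\le\theta_g\le t/\alpha_g\le(\kappa+1)t_1$.

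**Step 1. If $u$ is dense and $\Gamma>G$, then $T_\ell\ge2^m$.** By (3), some group has $\theta_g\ge t\ge h$. Form $B$ from $m$ of its points with losses in $(\theta_g-h,\theta_g)$ and $m$ with losses in $(\theta_g,\theta_g+h)$. Let $\mathcal Z$ consist of the vectors that agree with $z^\circ$ outside $B$ and have $m$ ones in $B$.

Since $r_i<Nh$ on $B$, each such vector satisfies $c(z)+\kappa\max_Br_i\le(2m+\kappa)Nh\le G$. Proposition 3 and the entropy bound for binomial sums give

$$T_\ell\ge\frac{\binom{2m}m}{\sum_{j\le m/10}\binom{2m}j}\ge\frac{4^m}{(2m+1)2^{0.58m}}\ge2^m,$$

where we used $m\ge80$.

**Step 2. The exceptional set.** The threshold enters (1) only through the term $-tk/N$. Hence

$$v(t)=\min_{0\le k\le N}\{V_k-tk/N\},$$

where $V_k$ does not depend on $t$. For each $k$, fix a pair $(\omega^k,z^k)$ that selects $k$ points and attains $V_k$. Let $J_k$ be the closed interval of thresholds in $[t_0,t_1]$ at which this pair is optimal. These intervals cover $[t_0,t_1]$.

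Write $\Gamma_k(t)$ for the value of $\Gamma$ at $(u(\omega^k),t)$. If $u(\omega^k)$ is dense, put $E_k=\{t\in J_k:\Gamma_k(t)\le G\}$. Otherwise put $E_k=\emptyset$. By Step 1, $E=\bigcup_kE_k$ has the required property. It remains to bound its measure.

**Step 3. Few sets $E_k$ are nonempty.** If $t\in E_k$, then $z^k$ solves the selection problem for $u(\omega^k)$. So (4) gives $(\rho-t_1)|\phi(z^k)|\le G/N^2$. By (2) and $D_+D_-\le N^2/4$, the number $D_+k$ lies within

$$M=\frac{G}{4(\rho-t_1)}$$

of a multiple of $N$. As $k$ runs through $0,\dots,N-1$, the residue of $D_+k$ modulo $N$ takes each multiple of $d$ exactly $d$ times. Including $k=N$, at most $2M+d+1$ sets $E_k$ are nonempty.

**Step 4. Each $E_k$ is an interval of length less than $6h$.** Fix a dense $u=u(\omega^k)$, and regard the quantities in Proposition 2 as functions of $t$. By (5), $\bar v(t)$ is concave with supergradient $-q(t)$. On $J_k$,

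$$\Gamma_k(t)=N^2\big(H(u,t,z^k)-\bar v(t)\big).$$

This function is convex and nonnegative, so $E_k$ is a closed interval.

If $t'\ge t+h$, then (3) gives $\theta_g(t')\ge\theta_g(t)+h$ for some group $g$. At least $m$ losses of that group lie strictly between these two values. Using (3) again, $q(t')-q(t)\ge m/D_g\ge m/N$.

If $E_k$ contained an interval $[\tau-3h,\tau+3h]$, we would obtain

$$
\begin{aligned}
2G&\ge\Gamma_k(\tau-3h)+\Gamma_k(\tau+3h)-2\Gamma_k(\tau)\\
&=N^2\int_0^{3h}\big(q(\tau+s)-q(\tau-s)\big)\,ds\\
&\ge Nm\int_0^{3h}\lfloor2s/h\rfloor\,ds=7.5\,mNh.
\end{aligned}
$$

This contradicts $2G=6mNh$. Hence $E$ has measure at most $6h(2M+d+1)$, which equals (6). ∎

We remark that (i) the proof needs no convexity or smoothness in the classifier; and (ii) when $h=O(m/N)$, the bound (6) is small for $m$ up to a small multiple of $\min\{((\rho-t_1)N)^{1/3},\,N/d\}$.

### 3.2 GSVMF on Random Data

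We now verify density for the hinge loss. Let $\mathrm{maj}$ be the fraction of the sample that has the more common label. For $t\le2$, every constant classifier satisfies

$$\frac1N\sum_i(t-u_i(0,b))_+\le t\cdot\mathrm{maj}.\tag{7}$$

Indeed, its two loss values $(1-b)_+$ and $(1+b)_+$ sum to at least $2\ge t$, so the two corresponding values of $(t-u)_+$ sum to at most $t$. Thus no constant classifier has objective value below $-t\cdot\mathrm{maj}$.

**Theorem 2.** *Let $(x_i,y_i,g_i)$ be i.i.d. from a fixed distribution, with $x_i\in\mathbb R^n$. Suppose that each group has a label such that this group-label pair has positive probability, and its features have a density bounded away from zero on compact sets. Fix $\lambda>0$, $0<t_0<t_1\le2$, $\rho>t_1$ and $\delta,\varepsilon>0$.*

*There is $c_0>0$ such that the following holds with probability $1-o(1)$. For every $t\in[t_0,t_1]$ outside a data-dependent set of measure at most $\varepsilon$, if GSVMF satisfies*

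$$v(t)\le-t\cdot\mathrm{maj}-\delta,\tag{8}$$

*then some optimal classifier $\omega$ has $T_\ell(u(\omega),t)\ge2^{c_0N^{1/3}}$ for all $\ell\le c_0N^{1/3}$. In particular, every variable-branching tree that proves optimality with loss relaxations has at least $2^{c_0N^{1/3}}$ leaves.*

*Proof.*

**Step 1. Under (8), optimal classifiers lie in a fixed compact set on which $w\ne0$.** Choose $X$ with $\mathbb P(\|x_i\|>X)<\delta/(4t_1)$. With probability $1-o(1)$, at most a fraction $\delta/(4t_1)$ of the points have norm above $X$.

An optimal $(w,b)$ satisfies $\lambda\|w\|^2\le t_1$, because $v(t)\le0$. By (8), it also satisfies

$$\frac1N\sum_i(t-u_i(w,b))_+\ge t\cdot\mathrm{maj}+\delta.$$

Points of norm above $X$ contribute at most $\delta/4$ to the left side. If $X\|w\|\le\delta/4$, the others contribute at most $t\cdot\mathrm{maj}+\delta/4$ by (7). If $|b|\ge X\|w\|+2$, only one label contributes among them, so they contribute at most $t\cdot\mathrm{maj}$. Both cases are impossible. Hence

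$$\frac{\delta}{4X}\le\|w\|\le\sqrt{t_1/\lambda},\qquad |b|\le X\sqrt{t_1/\lambda}+2.$$

**Step 2. All these classifiers have dense losses.** With probability $1-o(1)$, $\kappa$ is below a fixed constant. For a fixed label, an interval in Definition 3 then corresponds to a slab in $\mathbb R^n$ of width $\Omega(h)$ at bounded distance from the origin. So there is a constant $C_0$ such that a sample point has a given group, that group's designated label, and features in the slab with probability at least $2h/C_0$.

These events form a class of bounded VC dimension $V$. By the relative deviation inequality of Vapnik and Chervonenkis (see Anthony and Shawe-Taylor, 1993), every event in the class of probability at least $2m/N$ contains at least $m$ sample points, except with probability at most $4(2N+1)^Ve^{-m/8}$.

Take $m=\lceil c_1N^{1/3}\rceil$ and $h=C_0m/N$. With probability $1-o(1)$, all classifiers from Step 1 have $(m,h)$-dense losses.

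**Step 3. The exceptional set is small.** The variable $D_+$ is binomial. By unimodality, $\mathbb P(j\text{ divides }D_+)\le1/j+O(N^{-1/2})$. Since $N$ has $N^{o(1)}$ divisors, $d=\gcd(D_+,N)\le N^{1/4}$ with probability $1-o(1)$.

The bound (6) is therefore $9C_0^2c_1^3/(\rho-t_1)+o(1)$. This is at most $\varepsilon$ if $c_1$ is small enough. Apply Theorem 1 with $c_0=c_1/50$ and $\ell=\lfloor c_0N^{1/3}\rfloor$, and then Proposition 1. ∎

We remark that (i) Gaussian features conditional on group and label satisfy the density assumption; and (ii) condition (8) holds on all of $[t_0,t_1]$ for large $N$ if some $(w,b)$ has zero hinge loss on a fraction $a$ of each group, with $t_0(a-\mathrm{maj})\ge\lambda\|w\|^2+2\delta$. To see (ii), select $\lfloor aD_g\rfloor$ such points from each group. Well-separated Gaussian classes with small $\lambda$ give an example.

## 4. Sharp Tree Sizes for Random Subdata Selection

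In this section, the losses $u_i$ are i.i.d. uniform on $[0,1]$. Up to scaling, this is the loss distribution in Experiment 1 of Ye and Xie. Independently, each point joins $\mathcal D_+$ with probability $p\in(0,1)$. We fix $t\in(0,1)$ and any $\rho>0$.

For a translate $\Lambda$ of a planar lattice of covolume one, define

$$\Xi(\Lambda)=\min_{\xi\in\Lambda}\big(\xi_1^2+|\xi_2|\big).$$

This is a continuous function of $\Lambda$. Let $\Xi$ be its value when the lattice follows the Haar probability measure on $\mathrm{SL}_2(\mathbb R)/\mathrm{SL}_2(\mathbb Z)$ and the translation is uniform modulo the lattice. Then $0<\Xi<\infty$ almost surely.

**Theorem 3.** *In this model, let $\ell=o(N^{1/3}/\log N)$, and let $T$ be either $T_\ell$ or $T^{\max}$.*

*(a) If $j^2\|jp\|_{\mathbb Z}\to\infty$ as $j\to\infty$, then*

$$\frac{\log T}{N^{1/3}}\ \longrightarrow\ \frac{\pi}{\sqrt3}\left(\frac{2\rho}{p(1-p)}\right)^{1/3}\sqrt\Xi\qquad\text{in distribution.}$$

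*(b) If $p$ is rational, then $\log T=\Theta_P(N^{1/2})$.*

*In both cases, $\log T^{\max}/\log T_\ell\to1$ in probability.*

The condition in (a) holds for almost every $p$ by the Borel–Cantelli lemma. We first estimate the gap, then convert it into a tree size, and finally find its distribution.

### 4.1 The Integrality Gap

Apply Bernstein's inequality and a union bound to intervals with endpoints in $N^{-1}\mathbb Z$. With probability $1-o(1)$, we have $\alpha_+=p+\tilde O(N^{-1/2})$ and

$$\#\{i\in\mathcal D_g:u_i\in J\}=D_g|J|+\tilde O\big(1+\sqrt{N|J|}\big)\tag{9}$$

for both groups and all intervals $J\subseteq[0,1]$. Propositions 5 and 6 hold on this event, with uniform error terms.

By (3) and (9), $\theta_g=q+\tilde O(N^{-1/2})$. The weighted mean of the $\theta_g$ is $t$, so $\theta_g=t+\tilde O(N^{-1/2})$ and $\mu=o(1)$. Let $K=\#\{i:u_i\le t\}$. Apply (9) between $t$ and $\theta_g$ and sum over the groups. Since $\sum_gD_g(\theta_g-t)=0$, we get

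$$qN=K+\tilde O(N^{1/4}).\tag{10}$$

The vector $z^\circ$ splits each group into a selected *side* and an unselected side, both of size $\Theta(N)$. By (9), the $j$th smallest reduced cost on either side of group $g$ is

$$j/\alpha_g+\tilde O(\sqrt j).\tag{11}$$

**Proposition 5.** *Put*

$$A=\frac{2\rho N}{p(1-p)},\qquad W=\min_{k,j\in\mathbb Z}\big\{(k-K)^2+A|j-\alpha_+k|\big\}.$$

*Then $W\le A/2$ and $2\Gamma=(1+o(1))W+\tilde O(\sqrt N)$.*

*Proof.* Taking $k=K$ gives $W\le A/2$.

Fix counts $k_+,k_-$, and put $j_g=k_g-qD_g$ and $e=k_+-\alpha_+k$. To minimize $c$ with these counts, one flips the cheapest points on one side of each group. By (11), the minimum is

$$\sum_g\Big(\frac{j_g^2}{2\alpha_g}+\tilde O(1+|j_g|^{3/2})\Big)=(1+o(1))\sum_g\frac{j_g^2}{2\alpha_g}+\tilde O(1).$$

The equality holds uniformly in the counts, by Young's inequality. Since $j_\pm=\alpha_\pm(k-qN)\pm e$,

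$$\sum_g\frac{j_g^2}{\alpha_g}=(k-qN)^2+\frac{e^2}{\alpha_+\alpha_-}.$$

By (10), $(k-qN)^2=(1+o(1))(k-K)^2+\tilde O(\sqrt N)$. By (2) and $\mu=o(1)$, we have $2N^2(\rho|\phi|-\mu\phi)=(1+o(1))A|e|$.

Substitute these estimates into (4) and minimize over the counts. For the lower bound, drop the $e^2$ term. For the upper bound, use a minimizer of $W$. It has $|e|\le1/2$ and $|k-K|=O(\sqrt N)$, so its counts are feasible and its $e^2$ term is bounded. ∎

### 4.2 The Tree Size

**Proposition 6.** *Fix $\gamma_0>0$. If $\Gamma\ge\gamma_0N^{2/3}$ and $\ell=o(N^{1/3}/\log N)$, then $\log T_\ell$ and $\log T^{\max}$ both equal $(1+o(1))\pi\sqrt{2\Gamma/3}$.*

*Proof.*

**Step 1. Upper bound.** By (9), $\nu(s)=\#\{i:r_i\le s\}$ is at most $2s+\tilde O(1+\sqrt s)$. For $0<\gamma<1$,

$$
\begin{aligned}
\log\#\{z:c(z)\le\Gamma\}
&\le\gamma\Gamma+\sum_i\log(1+e^{-\gamma r_i})\\
&=\gamma\Gamma+\int_0^\infty\frac{\gamma\,\nu(s)}{1+e^{\gamma s}}\,ds\\
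&\le\gamma\Gamma+\frac{\pi^2}{6\gamma}+\tilde O(\gamma^{-1/2}).
\end{aligned}
$$

Take $\gamma=\pi/\sqrt{6\Gamma}$ and apply Proposition 4.

**Step 2. A family of cheap selections.** Fix $\varepsilon\in(0,1)$ and let $n_g=\lfloor(1-\varepsilon)\alpha_g^2\Gamma/2\rfloor$. The number of sets of distinct positive integers with sum $n_g$ is $\exp((1+o(1))\pi\sqrt{n_g/3})$ (Hardy and Ramanujan, 1918).

Delete from each set its elements above $\Gamma^{3/4}$. There are at most $\Gamma^{1/4}$ of them, so this map is at most $(\Gamma+1)^{\Gamma^{1/4}}$-to-one. Each resulting set has at most $\sqrt{2\Gamma}$ elements. Keep the sets of the most frequent cardinality, and call this family $\mathcal S_g$. It still has $\exp((1+o(1))\pi\sqrt{n_g/3})$ members.

For each side of each group $g$, choose a member of $\mathcal S_g$. Flip the coordinates of $z^\circ$ whose reduced costs have those ranks on that side. These ranks exist because $\Gamma=O(N)$. The resulting family $\mathcal Z$ preserves both group counts, and

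$$\log|\mathcal Z|=(1+o(1))\sum_g2\pi\sqrt{n_g/3}=(1+o(1))\pi\sqrt{2(1-\varepsilon)\Gamma/3}.$$

**Step 3. Lower bound.** By (11), every $z\in\mathcal Z$ satisfies

$$c(z)\le\sum_g\frac{2n_g}{\alpha_g}+\tilde O(\Gamma^{7/8})\le(1-\varepsilon+o(1))\Gamma.$$

Let $B$ consist of the points of rank at most $\Gamma^{3/4}$ on each side. Then $\max_Br_i=O(\Gamma^{3/4})$, so Proposition 3 applies. Its denominator is at most $(N+1)^{4(\ell+1+\kappa)}=e^{o(\sqrt\Gamma)}$. Let $\varepsilon\to0$. ∎

### 4.3 The Distribution of the Gap

Let $U_s(\xi_1,\xi_2)=(\xi_1,\xi_2+s\xi_1)$. We use the following qualitative form of Theorem 1 of Strömbergsson (2013), specialized to the modular group.

**Fact 2.** *Let $L_N$ be planar lattices of covolume one. Suppose that $S_N\to\infty$ and*

$$\min_{\xi\in L_N\setminus\{0\}}\big(S_N^2\xi_1^2+\xi_2^2\big)\to\infty.\tag{12}$$

*Then, for every continuous compactly supported function $f$ on the space of such lattices, $S_N^{-1}\int_0^{S_N}f(U_sL_N)\,ds$ converges to the Haar mean of $f$.*

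The minimum in (12) is comparable to the parameter $S_N\exp(-\mathrm{dist}(g_{\log S_N}L_N))$ that controls the error in that theorem. Here $g$ is the geodesic flow and $\mathrm{dist}$ is the distance to a fixed point.

*Proof of Theorem 3.* Put $Q=A^{1/3}$. We show that $W/Q^2$ converges in distribution to $\Xi$ in case (a), and that $W=\Theta_P(N)$ in case (b). In either case, Propositions 5 and 6 then give

$$\log T=(1+o_P(1))\,\pi\sqrt{W/3}$$

for both choices of $T$. This implies all the assertions.

**Step 1. The lattice in case (a).** Define

$$L(\alpha)=\{(k/Q,\ Q(j-\alpha k)):k,j\in\mathbb Z\},\qquad \Lambda_N=L(\alpha_+)-(K/Q,0).$$

Then $W=Q^2\,\Xi(\Lambda_N)$. With $\zeta=\sqrt N(\alpha_+-p)$ and $S=Q^2/\sqrt N\asymp N^{1/6}$, we have $L(\alpha_+)=U_{-S\zeta}L(p)$.

For $L(p)$ and $S$, the expression in (12) is $Q^2\big(k^2/N+(j-pk)^2\big)$. Suppose that its minimum stays bounded along a subsequence. Then the minimizers have $k\ne0$, $|k|=O(N^{1/6})$ and $\|kp\|_{\mathbb Z}=O(N^{-1/3})$. Since $p$ is irrational, $|k|\to\infty$. But $k^2\|kp\|_{\mathbb Z}=O(1)$, contrary to the hypothesis. So (12) holds.

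Condition (12) is preserved if the length $S$ is multiplied by a constant, or if $L(p)$ is replaced by $U_{aS}L(p)$ for a fixed $a$. Thus $U_sL(p)$ equidistributes over $s\in[aS,a'S]$ for all fixed $a<a'$.

The variable $S\zeta$ lies on a grid of mesh $Q^2/N\to0$. By the local de Moivre–Laplace theorem and the uniform continuity of $f$,

$$\mathbb E f(L(\alpha_+))=\int_{\mathbb R}f(U_{-Sa}L(p))\,\varphi(a)\,da+o(1),$$

where $\varphi$ is the centered normal density of variance $p(1-p)$. Approximating $\varphi$ by step functions shows that the law of $L(\alpha_+)$ converges to Haar measure.

**Step 2. The translation in case (a).** The translates of a lattice form a compact torus, so the laws of $\Lambda_N$ are tight. The variable $K$ is binomial and independent of $\alpha_+$. Since $Q=o(\sqrt N)$, the total variation distance between $K$ and $K+\lfloor aQ\rfloor$ tends to zero for each fixed $a$. Hence every limit law of $\Lambda_N$ is invariant under horizontal translations.

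Haar-almost every lattice $L$ has no nonzero horizontal vector. For such $L$, horizontal translations are dense in $\mathbb R^2/L$, so the only invariant probability measure is uniform. Thus $\Lambda_N$ converges to a Haar lattice with a uniform translation. By continuity, $W/Q^2$ converges in distribution to $\Xi$.

**Step 3. Case (b).** We already have $W\le A/2=O(N)$. Let $b_0$ be the denominator of $p$, and keep $\zeta$ as above. If $W\le\varepsilon^2N$, then a minimizer satisfies

$$|k-K|\le\varepsilon\sqrt N,\qquad \|b_0\zeta k/\sqrt N\|_{\mathbb Z}\le b_0\varepsilon^2N/A.$$

It follows that

$$\|b_0\zeta K/\sqrt N\|_{\mathbb Z}\le b_0|\zeta|\varepsilon+O(\varepsilon^2).\tag{13}$$

Condition on a value of $\zeta$ with $1/C\le|\zeta|\le C$. The variable $(K-tN)/\sqrt N$ is independent of $\zeta$ and has a nondegenerate normal limit. So (13) has conditional probability $O_C(\varepsilon)+o(1)$, uniformly in such $\zeta$. Finally, $\zeta$ also has a nondegenerate normal limit. Letting $N\to\infty$, then $\varepsilon\to0$, then $C\to\infty$ gives $W=\Theta_P(N)$. ∎

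We close with four remarks.

(i) The exponent $1/3$ obtained from Theorem 1 cannot be raised for general classifier classes. Theorem 3(a) shows this for a class with one classifier.

(ii) If $D_+=D_-$ exactly, then $T_0=1$. Indeed, the polytopes $\{z\in[0,1]^N:\pm(k_+-k_-)\ge0\}$ are integral, and $H$ is linear on each. If the groups are instead assigned by a fair coin, the tree has $\exp(\Theta_P(\sqrt N))$ leaves.

(iii) The restriction to variable branching is necessary in Theorem 3. Fixing $k_-$ and then splitting $k_+$ at $\lfloor k_-D_+/D_-\rfloor$ gives at most $2(D_-+1)$ integral LPs. This is the decomposition behind the sorting algorithm of Ye and Xie.

(iv) In case (a), the integrality gap is $\Theta_P(N^{-4/3})$. The difficulty therefore concerns exact optimality, and it disappears for large $N$ at any fixed tolerance. The lower bounds also do not cover arbitrary cuts on the fairness row, or dominance rules that remove feasible selections.

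## 5. Conclusion

Under the assumptions of Theorem 2, the exact fairness term forces stretched-exponential variable-branching trees for GSVMF, however tightly the classification loss is convexified. For subdata selection with uniform losses, we determined the tree size to leading order in the exponent, for almost every group probability and for every rational one. Under best-bound search, the choice of branching variable does not affect that order. A scalable exact method must go beyond these trees, for example by branching on group counts or by using the order of the losses. We have not proved a matching upper bound for the full GSVMF model, and that remains open.

## References

- S. Aghaei, M. J. Azizi, and P. Vayanos. Learning optimal and fair decision trees for non-discriminative decision-making. *AAAI*, 2019.
- M. Anthony and J. Shawe-Taylor. A result of Vapnik with applications. *Discrete Applied Mathematics*, 47, 1993.
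- S. Borst, D. Dadush, S. Huiberts, and S. Tiwari. On the integrality gap of binary integer programs with Gaussian data. *Mathematical Programming*, 2023a. arXiv:2012.08346.
- S. Borst, D. Dadush, and D. Mikulincer. Integrality gaps for random integer programs via discrepancy. *SODA*, 2023b. arXiv:2203.11863.
- V. Chvátal. Hard knapsack problems. *Operations Research*, 28, 1980.
- S. S. Dey, Y. Dubey, and M. Molinaro. Branch-and-bound solves random binary IPs in polytime. *SODA*, 2021. arXiv:2007.15192.
- S. S. Dey, Y. Dubey, and M. Molinaro. Lower bounds on the size of general branch-and-bound trees. *Mathematical Programming*, 198, 2023.
- N. D. Elkies and C. T. McMullen. Gaps in $\sqrt n$ mod 1 and ergodic theory. *Duke Mathematical Journal*, 123, 2004.
- A. Frieze. On the expected efficiency of branch and bound for the asymmetric TSP. Preprint, 2020.
- D. Grigoriev. Complexity of Positivstellensatz proofs for the knapsack. *Computational Complexity*, 10, 2001.
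- G. H. Hardy and S. Ramanujan. Asymptotic formulae in combinatory analysis. *Proceedings of the London Mathematical Society*, 17, 1918.
- R. G. Jeroslow. Trivial integer programs unsolvable by branch-and-bound. *Mathematical Programming*, 6, 1974.
- T. Lee, A. Prakash, R. de Wolf, and H. Yuen. On the sum-of-squares degree of symmetric quadratic functions. arXiv:1601.02311, 2016.
- J. Marklof and A. Strömbergsson. Equidistribution of Kronecker sequences along closed horocycles. *Geometric and Functional Analysis*, 13:1239–1280, 2003.
- J. Němeček, M. Kozdoba, I. Kryvoviaz, T. Pevný, and J. Mareček. Intersectional fairness via mixed-integer optimization. arXiv:2601.19595, 2026.
- A. Strömbergsson. On the deviation of ergodic averages for horocycle flows. *Journal of Modern Dynamics*, 7:291–328, 2013.
- Q. Ye and W. Xie. Unbiased subdata selection for fair classification: A unified framework and scalable algorithms. arXiv:2012.12356, 2020.
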